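# How Many Dimensions Can $k$ Shots Use? Tight Bounds for Prototypical Networks with Independent Random Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

A Prototypical Network assigns a query to the nearest class mean in a learned embedding space. The number of shots is believed to control how many dimensions of this space are useful, and a VC argument suggests that the two are proportional. We determine the worst-case relation when each class independently receives a uniformly random number of shots between $1$ and $k$. Fix the number of ways and a tolerance $\varepsilon$, and let $k$ be large. Then every embedding, for every data distribution, can be randomly projected to $O(k^2)$ dimensions while losing at most $\varepsilon$ in expected accuracy. No assumption on margins, norms or moments is needed. The bound improves to $O(k^{3/2})$ if the embedding's error is sufficiently small, and to $O(k)$ if the embedded classes are Gaussian. For two-way tasks and $\varepsilon<0.03$, all three exponents are optimal, even if the projection is replaced by an arbitrary nonlinear embedding. If the classes instead share one shot number, no bound in terms of $k$ exists. The main tool is a distribution-free inequality showing that a random sample size keeps the query away from the decision boundary.

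## 1 Introduction

A few-shot classifier must recognize new classes from a small number of labeled examples, called shots. A Prototypical Network, or ProtoNet (Snell et al., 2017), embeds the examples, averages them within each class, and assigns a query to the nearest average. The embedding is learned in advance and may be as wide as we like. How much of this width can the classifier use?

Cao, Law and Fidler (2020) found that the intrinsic dimension of trained ProtoNets grows with the number of training shots. They hypothesized that optimal embeddings behave in the same way, argued from VC theory that shots and dimension should be proportional, and proposed a linear dimension reduction, EST, on this basis. The VC argument shows that a small dimension is sufficient for generalization within an episode. It does not rule out a much wider embedding that performs better. This leaves a basic question: *given $k$, is there a dimension beyond which no embedding gains appreciable accuracy?*

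The answer depends on how the shots are allocated. Benchmarks usually give all classes the same number. In deployment the number varies from class to class. We model this by independent uniform shot numbers in $\{1,\dots,k\}$. We make three contributions.

- We prove that a random shot number creates a margin. For every class distribution and large $k$, the query's distance from the decision boundary is, with high probability, at least of order $k^{-1/2}$ times the distance between the prototypes (Theorem 3).
- We deduce that, for a fixed number of ways, a fixed tolerance and large $k$, every ProtoNet can be compressed to $O(k^2)$ dimensions. Sufficiently accurate ProtoNets need $O(k^{3/2})$ dimensions, and those with Gaussian embedded classes need $O(k)$ (Theorem 4).
- For two-way tasks and tolerance below $0.03$, we prove matching lower bounds against all measurable embeddings. We also show that no bound holds when the classes share a shot number (Theorem 6).

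So with independent shots, proportionality is the correct law for Gaussian embeddings and is false in general. These are worst-case laws. They do not say that the best dimension increases with $k$ on each individual task distribution. The constants are polynomial in the number of ways and the inverse tolerance, but are too large to give numerical guidance at benchmark shot numbers.

## 2 Background

### 2.1 Problem setup

A task distribution consists of a distribution $\tau$ over classes and an input distribution for each class. An $N$-way episode draws $N$ classes independently from $\tau$. Class $i$ receives $n_i$ independent support examples. Unless stated otherwise, $n_1,\dots,n_N$ are independent and uniform on $[k]=\{1,\dots,k\}$, and are independent of the classes. By symmetry we draw the query $x$ from class $1$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

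### 2.2 Prototypical Networks

An embedding is any measurable map $\phi$ from inputs to $\mathbb R^E$, for any finite $E$. The prototype $p_i$ is the mean of the embedded supports of class $i$. The logit gaps and the accuracy are
$$
\alpha_i(\phi)=\|\phi(x)-p_i\|^2-\|\phi(x)-p_1\|^2,\qquad R(\phi)=\Pr\big(\alpha_i(\phi)>0\text{ for all }i\ge2\big).
$$

## 3 Bounding the dimension by the number of shots

We first bound the margin of an arbitrary ProtoNet, and then use the margin to reduce its dimension.

### 3.1 Relating $k$ to the margin

We need two auxiliary results, both proved in the appendix.

**Definition.** Fix integers $r\ge1$ and $L\ge3r$. A function $q$ on $\{0,1\}^L$ is *flat at $\xi$* if there is an *exceptional set* $J\subseteq[L]$ with $|J|\le3r$ such that
$$
|q(\xi')|\le L^4|q(\xi)|\quad\text{for every }\xi'\text{ that agrees with }\xi\text{ on }J.
$$
If several sets qualify, we take the first in a fixed order.

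**Lemma 1.** *A polynomial of degree at most two is flat at all but a fraction $Cr^{-1/16}$ of the points of $\{0,1\}^L$.*

**Lemma 2.** *There is an absolute $\gamma_0>0$ with the following property. Let $\bar X$ be the mean of $h$ independent copies of a random vector $X$ in a Euclidean space. If $t\ge0$ and $\Pr(\|\bar X\|>t)\le\gamma\le\gamma_0$, then for all $s\ge0$ and $w>0$,*
$$
\mathbb E\min(\|X\|,s)\le C\Big(\sqrt h\,t+\frac{\gamma s}{h}\Big),\qquad
\Pr\big(\|X\|>w\sqrt h\,t\big)\le C\Big(\frac1w+\frac\gamma h\Big).
$$

Now let $P$ be any probability measure on $\mathbb R^E$, representing the embedded true class. Let $b\in\mathbb R^E$ be any point, representing a competing prototype. Draw $z,a_1,a_2,\dots$ independently from $P$, and draw $n$ independently and uniformly from $[k]$. Put
$$
\bar a=\frac1n\sum_{j\le n}a_j,\qquad \alpha=\|z-b\|^2-\|z-\bar a\|^2,\qquad \Delta=\|\bar a-b\|.
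$$
When $\Delta>0$, the distance from $z$ to the decision boundary is $|\alpha|/(2\Delta)$.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for all $\varepsilon\in(0,\frac12]$, $K=\varepsilon^{-c}$, $k\ge K$, and all $P$ and $b$. With probability at least $1-\varepsilon$,*
$$
|\alpha|\ge\frac{\Delta^2}{K\sqrt k} \tag{1}
$$
*and*
$$
\|z-b\|^2\le Kk\Delta^2. \tag{2}
$$
*Moreover, with probability at least $1-\varepsilon-K\Pr(\alpha<0)$,*
$$
\|z-b\|^2\le K\big(k|\alpha|+\Delta^2\big). \tag{3}
$$

The main assertion is (1). A query that is very close to the boundary typically remains close when most of the support set is deleted. If many queries have this property, they must be nearly orthogonal as seen from $b$, so their mean is near $b$. But their mean is also near the boundary. This forces the prototypes to collapse onto $b$.

*Proof.* Translate so that $b=0$. Let $w=\lceil C_0/\varepsilon\rceil$ for a large absolute constant $C_0$, and set
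$$
r=w^{16},\qquad L=w^{80},\qquad\gamma=w^{-40}.
$$
It suffices to prove the theorem with $K=L^{30}$.

**Step 1: splitting the support set into blocks.** Independently draw $h$ uniformly from the integers in $[L^2,2k/L]$, $n_0$ uniformly from $[L]$, and $\xi$ uniformly from $\{0,1\}^L$. The number of possible values of $h$ is between $k/L$ and $2k/L$. Sample from $P$ a block of $n_0$ points and $L$ further blocks of $h$ points each. Use as support set the first block together with the blocks $j$ for which $\xi_j=1$. Its size is $n_0+h|\xi|$, where $|\xi|=\sum_j\xi_j$.

If $L^3<m\le k$ and $|\xi|\ge L/2$, the size $m$ is obtained from the admissible values $h=\lfloor(m-1)/|\xi|\rfloor$ and $n_0=m-h|\xi|$. Each such size therefore has probability at least $1/(4k)$. Consequently, an event concerning $(z,\bar a)$ that has probability $p$ in this block model has probability at most $4p+1/L$ in the original model. We work in the block model from now on.

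Let $u_j$ be the mean of block $j\in[L]$, and let $u_0$ be the sum of the first $n_0$ points divided by $h$. Define
$$
U(\xi)=u_0+\sum_j\xi_ju_j,\qquad \nu(\xi)=\frac{n_0}h+|\xi|\le|\xi|+1\le 2L,
$$
$$
q_z(\xi)=\|U(\xi)\|^2-2\nu(\xi)\langle z,U(\xi)\rangle,\qquad B_z(u,v)=\langle u,v\rangle-\langle z,u+v\rangle .
$$
Then $\bar a=U(\xi)/\nu(\xi)$ and $q_z(\xi)=-\nu(\xi)^2\alpha$. The function $q_z$ is quadratic in $\xi$, and for $i\neq l$ its coefficient of $\xi_i\xi_l$ is $2B_z(u_i,u_l)$. If $q_z$ is flat at $\xi$ with exceptional set $J(z)$, a second difference gives
$$
|B_z(u_i,u_l)|\le2L^4|q_z(\xi)|\qquad\text{for distinct }i,l\notin J(z). \tag{4}
$$

For a nonnegative random variable $Y$, let $Q(Y)=\min\{t\ge0:\Pr(Y>t)\le\gamma\}$. Then $\Pr(Y\ge Q(Y))\ge\gamma$. Since $\gamma L=w^{40}$, a Chernoff bound gives the following fact.

> $(\ast)$ Among $L-1$ independent copies of $Y$, more than $6r$ are at least $Q(Y)$, except with probability at most $L^{-2}$.

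Below, $u$ is the mean of a fresh block of $h$ points, and $Q$ is always computed with respect to $u$ alone.

**Step 2: proof of (2) and (3).** Choose $i\in[L]$ uniformly and independently, and put $\sigma=Q(\|u-u_i\|)$. By Lemma 1, $(\ast)$ and Lemma 2, the following statements hold except with probability $C/w$:

- Both $q_z$ and $\|U\|^2$ are flat at $\xi$, and the union $J$ of their exceptional sets does not contain $i$.
- Some $l\notin J\cup\{i\}$ satisfies $\|u_l-u_i\|\ge\sigma$.
- $\|z-u_i\|\le w\sqrt h\,\sigma$.

Flipping a coordinate $j\notin J$ shows that $\|u_j\|\le2L^2\|U(\xi)\|\le4L^3\Delta$. Since $h\le k$,
$$
\|z\|\le4L^3\Delta+w\sqrt k\,\sigma,\qquad\sigma\le8L^3\Delta. \tag{5}
$$
This gives (2).

For (3), let $\alpha_{il}$ be the logit gap of $z$ for the prototype $(u_i+u_l)/2$. This prototype uses $2h\le k$ shots, and each value of $2h$ has probability at most $L/k$. A union bound shows that $\alpha_{il}\ge0$ for all $l\ne i$, except with probability $L^2\Pr(\alpha<0)$, where the last probability refers to the original model. Direct expansion gives
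$$
-4\alpha_{il}=\|u_i-u_l\|^2+4B_z(u_i,u_l).
$$
For the index $l$ above, $\alpha_{il}\ge0$ and (4) imply $\sigma^2\le8L^4|q_z(\xi)|\le32L^6|\alpha|$. Substituting in the first inequality of (5) gives (3).

**Step 3: reducing (1) to a deterministic claim.** Let $\omega$ consist of $h$, $n_0$, $\xi$ and all the blocks. Put $\kappa=Q(\|u\|)$. Call $\omega$ *regular* if $\xi\ne0$ and more than $3r$ indices $j\in[L]$ satisfy $\|u_j\|\ge\kappa$. Given $\omega$, call $z$ *regular* if:

1. $q_z$ is flat at $\xi$;
2. for every $i\in[L]$, more than $3r$ indices $l\ne i$ satisfy $|B_z(u_i,u_l)|\ge Q(|B_z(u_i,u)|)$;
3. $\|z\|\le w\sqrt h\,\kappa$.

By the same three tools, both $\omega$ and $z$ are regular except with probability $C/w$. Fix a regular $\omega$, and let $A$ be the set of regular $z$ such that
$$
|q_z(\xi)|<L^{-30}h^{-1/2}\|U(\xi)\|^2 .
$$
Since $h\le k$, every regular $z$ that violates (1) lies in $A$. It remains to prove that $P(A)\le1/w$.

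Suppose that $P(A)>1/w$. Then $U(\xi)\ne0$. All the conditions are homogeneous, so we may rescale the space to have $\|U(\xi)\|=1$.

**Step 4: the points of $A$ are nearly orthogonal.** Let $z\in A$ and $i\notin J(z)$. By (4) and condition 2,
$$
Q(|B_z(u_i,u)|)\le2L^{-26}h^{-1/2}.
$$
The function $B_z(u_i,\cdot)$ is affine, so $B_z(u_i,u)$ is the mean of $h$ independent copies of $B_z(u_i,a)$ with $a\sim P$. Lemma 2 gives, for all $s\ge0$,
$$
\int\min\big(|B_z(u_i,a)|,s\big)\,dP(a)\le C\Big(L^{-26}+\frac{\gamma s}h\Big). \tag{6}
$$

As $|J(z)|\le L/2$, there is an index $i_0$ such that $A_0=\{z\in A:i_0\notin J(z)\}$ has measure at least $1/(2w)$. We have the identity
$$
B_z(u_{i_0},z')+B_{z'}(u_{i_0},z)=-2\langle z,z'\rangle .
$$
Applying (6) to both terms yields
$$
\iint_{A_0\times A_0}\min\big(|\langle z,z'\rangle|,s\big)\,dP(z)\,dP(z')\le C\Big(L^{-26}+\frac{\gamma s}h\Big). \tag{7}
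$$

**Step 5: many points of $A$ can share one exceptional set.** Take $s=L^{-12}$. Because $h\ge L^2$, the right sides of (6) and (7) are at most $CsL^{-2}$. By (7) and averaging, there is $z_0\in A_0$ with
$$
P\{z\in A_0:|\langle z,z_0\rangle|>L^{-12}\}\le CwL^{-2}.
$$
Put $J_0=J(z_0)$. By (6) and a union bound,
$$
P\{z:|B_{z_0}(u_i,z)|>L^{-12}\text{ for some }i\notin J_0\}\le C/L .
$$
Removing these two sets from $A_0$ leaves a set $A_1$ with $P(A_1)\ge1/(4w)$. For $z\in A_1$ and $i\notin J_0$,
$$
|\langle z-z_0,u_i\rangle|=|B_{z_0}(u_i,z)+\langle z,z_0\rangle|\le2L^{-12}.
$$
Since $z,z_0\in A$ and $\nu(\xi)\ge1$, we also have
$$
|\langle z-z_0,U(\xi)\rangle|=\frac{|q_z(\xi)-q_{z_0}(\xi)|}{2\nu(\xi)}\le L^{-30}.
$$

Let $\xi'$ agree with $\xi$ on $J_0$. The last two estimates give $|\langle z-z_0,U(\xi')\rangle|\le3L^{-11}$. Flatness gives $|q_{z_0}(\xi')|\le L^{-26}$. Hence $|q_z(\xi')|\le16L^{-10}$ for every $z\in A_1$.

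Let $y$ be the mean of $P$ conditioned on the bounded set $A_1$. Averaging over $z\in A_1$ gives
$$
\|U(\xi')\|^2\le2\nu(\xi')\|y\|\,\|U(\xi')\|+16L^{-10},
$$
and therefore
$$
\|U(\xi')\|\le2\nu(\xi')\|y\|+4L^{-5}\qquad\text{whenever }\xi'\text{ agrees with }\xi\text{ on }J_0. \tag{8}
$$

**Step 6: the contradiction.** By condition 3, $|\langle z,z'\rangle|\le w^2h\kappa^2$ on $A_0\times A_0$. Using this value of $s$ in (7), we get $\|y\|^2\le Cw^2(L^{-26}+\gamma w^2\kappa^2)$. Thus
$$
\|y\|\le C\big(wL^{-13}+w^{-18}\kappa\big). \tag{9}
$$

Since $\omega$ is regular, some $j\notin J_0$ has $\|u_j\|\ge\kappa$. Apply (8) to the two vectors that agree with $\xi$ on $J_0$ and vanish outside $J_0\cup\{j\}$. Both have $\nu\le3r+2$, and their values of $U$ differ by $u_j$. Together with (9), this gives
$$
\kappa\le4(3r+2)\|y\|+8L^{-5}\le Cw^{-2}\kappa+CL^{-5}.
$$
For large $C_0$ it follows that $\kappa\le CL^{-5}$, and then $\|y\|\le CL^{-5}$ by (9). Finally, (8) with $\xi'=\xi$ gives $1\le CL^{-4}$, which is false.

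Hence $P(A)\le1/w$. Returning to the original model by Step 1, and taking $C_0$ large, completes the proof. $\square$

### 3.2 From the margin to the dimension

Let $G$ be a $d\times E$ matrix with independent $\mathcal N(0,1/d)$ entries, independent of the episode.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for $N\ge2$, $\varepsilon\in(0,\frac12]$, $K=(N/\varepsilon)^c$ and $k\ge K$. Consider any task distribution with independent uniform shots in $[k]$, and any embedding $\phi$. Assume one of the following:*

*(a) $d\ge Kk^2$;*

*(b) $d\ge Kk^{3/2}$ and $R(\phi)\ge1-1/K$;*

*(c) $d\ge Kk$ and every embedded class is Gaussian, with arbitrary mean and covariance.*

*Then, with probability at least $1-\varepsilon$ over $G$ and the episode,*
$$
|\alpha_i(G\phi)-\alpha_i(\phi)|\le\varepsilon|\alpha_i(\phi)|\qquad\text{for all }i\ge2 .
$$
*In particular $\mathbb E_GR(G\phi)\ge R(\phi)-\varepsilon$, so some fixed linear map into $\mathbb R^d$ loses at most $\varepsilon$ in accuracy.*

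*Proof.* Put $\varepsilon'=\varepsilon/(4N)$, and let $K'$ be the corresponding constant in Theorem 3. Fix $i\ge2$. Conditional on the classes and on $b=p_i$, we are in the setting of that theorem, with $z=\phi(x)$, $\bar a=p_1$ and $\alpha=\alpha_i(\phi)$.

Write $\alpha=\langle v,v'\rangle$, where $v=\bar a-b$ and $v'=2z-\bar a-b$. The projected gap is $\langle Gv,Gv'\rangle$. If $\Delta=0$, both gaps vanish. Otherwise $\alpha\neq0$ whenever (1) holds. Given the episode, the projected gap has mean $\alpha$ and variance at most $2\|v\|^2\|v'\|^2/d$. By Chebyshev's inequality, its relative error exceeds $\varepsilon$ with probability at most
$$
\frac{16\,\Gamma}{d\varepsilon^2},\qquad\text{where }\Gamma=\frac{\Delta^2(\|z-b\|^2+\Delta^2)}{\alpha^2}. \tag{10}
$$

In case (a), inequalities (1) and (2) give $\Gamma\le2K'^3k^2$, except with probability $\varepsilon'$.

In case (b), inequalities (1) and (3) give
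$$
\Gamma\le K'k\frac{\Delta^2}{|\alpha|}+(K'+1)\frac{\Delta^4}{\alpha^2}\le3K'^3k^{3/2}.
$$
After averaging over the classes and $b$, the failure probability is at most $2\varepsilon'+K'(1-R(\phi))$. This is at most $3\varepsilon'$ when $c$ is large.

In case (c), let $\mu$ be the mean of the true class, and let $\eta\in(0,\frac12]$. Given the supports, $\alpha$ is Gaussian with mean $m=\|\mu-b\|^2-\|\mu-\bar a\|^2$. Whatever its variance, $\Pr(|\alpha|<\eta|m|)\le C\eta$.

The vector $g=\sqrt n(\bar a-\mu)$ is independent of $n$. Put $M=\max(\|\mu-b\|^2,\|g\|^2/n)$. Given $g$, the event $|m|<\eta M$ confines $n$ to an interval whose endpoints have ratio $(1-\eta)^2$. Its probability is therefore at most $2\eta+1/k$.

Since $\Delta^2\le4M$, we have $|\alpha|\ge\eta^2\Delta^2/4$ except with probability $C\eta+1/k$. Take $\eta$ to be a small multiple of $\varepsilon'$. With (2), this gives $\Gamma\le32\eta^{-4}K'k$, except with probability $2\varepsilon'$.

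In each case, for large $c$, the bound (10) is at most $\varepsilon'$ outside an event of probability $3\varepsilon'$. A union bound over $i$ proves the first claim. A relative error below one preserves signs, which proves the second. $\square$

Three observations follow.

1. The theorem applies to embeddings whose accuracy approaches the supremum over all dimensions. Hence $O(k^2)$ dimensions always suffice to come within any fixed tolerance of the best possible ProtoNet.
2. Like EST, the compression is a linear map applied after training. It needs no data, and it approximates the logit gaps as well as their signs.
3. Parts (a) and (c) extend to any joint law of the shots whose density relative to the uniform law on $[k]^N$ is bounded. The failure probability is multiplied by the bound on the density.

## 4 Matching lower bounds

In this section $N=2$. We first bound the accuracy of every low-dimensional embedding on certain tasks. We then construct wide embeddings that do better.

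### 4.1 Limits of low-dimensional embeddings

The following lemma is proved in the appendix.

**Lemma 5.** *Let $Z$ be a random variable, and let $Y=Y(Z)$ be standard Gaussian in $\mathbb R^D$. Let $g$ and $X'$ be standard Gaussian and independent of $Z$. Put $X=\rho Y+\sqrt{1-\rho^2}\,g$, where $0\le\rho<1$. For measurable $\psi:\mathbb R^D\to\mathbb R^d$ and measurable $v,t$, define $F(x,Z)=\mathbf 1\{\langle\psi(x),v(Z)\rangle>t(Z)\}$. Then*
$$
|\mathbb EF(X,Z)-\mathbb EF(X',Z)|\le C\rho\sqrt d .
$$

To apply it, let $Z$ contain both support sets. The indicator that a query is strictly closer to the first prototype under $\psi$ has the form $F$. If $x_1$ and $x_2$ are queries from the two classes, symmetry gives
$$
2R(\psi)\le1+\mathbb EF(x_1,Z)-\mathbb EF(x_2,Z). \tag{11}
$$
Lemma 5 compares both expectations with the same quantity $\mathbb EF(X',Z)$.

**The Gaussian task $\mathcal G(\lambda,D)$.** A class has mean $\mu\sim\mathcal N(0,\lambda I_D)$. An input is a pair $(x,\zeta)$, where $x\sim\mathcal N(\mu,I_D)$ and $\zeta\sim\mathcal N(0,1)$ is independent noise.

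Condition on the shot numbers and on the query's coordinate $\zeta$, and let $Z$ consist of the supports. Suppose the query's class has $n\le k$ supports with mean $\bar x$. Gaussian conditioning shows that the lemma applies with
$$
X=\frac{x}{\sqrt{1+\lambda}},\qquad Y=\frac{\bar x}{\sqrt{\lambda+1/n}},\qquad\rho^2=\frac{\lambda^2}{(1+\lambda)(\lambda+1/n)}\le\min(\lambda,k\lambda^2).
$$
Thus, for every $D$ and every embedding $\psi$ into $\mathbb R^d$,
$$
R(\psi)\le\tfrac12+C\sqrt{d\min(\lambda,k\lambda^2)}. \tag{12}
$$
This holds both for independent shots and for a shared shot number in $[k]$.

### 4.2 Tasks that need many dimensions

**Theorem 6.** *Let $N=2$ and $\delta\in(0,\frac12)$. In each case below there are a task distribution and an embedding $\phi$ such that the stated bounds hold for every measurable embedding $\psi$ into $\mathbb R^d$. In (a)–(c), the shots are independent and uniform on $[k]$, and $d$ is arbitrary.*

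*(a) For $k\ge C$: $\;R(\phi)\ge0.53$ and $R(\psi)\le\frac12+C\sqrt{d/k^2}$.*

*(b) For $k\ge C\delta^{-4}$: $\;R(\phi)\ge1-\delta$ and $R(\psi)\le\frac12+\delta+C\delta^{-2}\sqrt{d/k^{3/2}}$.*

*(c) For every $k$: the classes embedded by $\phi$ are Gaussian, $R(\phi)\ge1-\delta$, and $R(\psi)\le\frac12+C\sqrt{d/(\delta k)}$.*

*(d) For any given $k$ and $d$, if the two classes share a fixed or random shot number in $[k]$: the classes embedded by $\phi$ are Gaussian, $R(\phi)\ge1-\delta$, and $R(\psi)\le\frac12+\delta$.*

*Proof.* In each construction we fix all other parameters and let $D\to\infty$. The logit gap converges in probability by the law of large numbers, and we then take $D$ sufficiently large.

**(c) and (d).** Use $\mathcal G(\lambda,D)$ with $\phi(x,\zeta)=x/\sqrt D$. The gap converges to
$$
2\lambda+1/n_2-1/n_1. \tag{13}
$$
For (c), take $\lambda=1/(\delta k)$. The limit is positive when $n_1\ge\delta k/2$, which has probability at least $1-\delta/2$. For (d), the limit is always positive, and $\lambda>0$ may be arbitrarily small. In both cases (12) gives the bound on $R(\psi)$.

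**(a).** Use $\mathcal G(\lambda,D)$ with $\lambda=C_1k^{-3/2}$, for a large absolute constant $C_1$. Again (12) bounds $R(\psi)$.

The signal in (13) is now much smaller than the bias $1/n_2-1/n_1$. We use the noise coordinate to cancel this bias on a constant fraction of the episodes. Partition $\mathbb R$ into $k$ bins of equal Gaussian measure. Let $e(\zeta)\in\mathbb R^k$ be the indicator vector of the bin containing $\zeta$, and put
$$
\phi(x,\zeta)=\big(x/\sqrt D,\;e(\zeta)\big).
$$

For a class with $n$ supports, let $M$ count the supports in the query's bin. Let $T$ count the unordered pairs of supports that share a bin. The second component contributes $1-2M/n+(n+2T)/n^2$ to the squared distance from query to prototype. For the true class, the total squared distance therefore converges to
$$
W=2+\frac{2(1-M)}n+\frac{2T}{n^2}.
$$
For the other class it converges to $W'+2\lambda$, where $W'$ is an independent copy of $W$. Indeed, the two are independent given the query's bin, and their law does not depend on that bin. By symmetry,
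$$
\Pr(W<W'+2\lambda)=\tfrac12+\tfrac12\Pr(|W-W'|<2\lambda). \tag{14}
$$

As $k\to\infty$,
$$
\Pr(M=1)=\frac1k\sum_{n=1}^k\frac nk\Big(1-\frac1k\Big)^{n-1}\longrightarrow\int_0^1te^{-t}\,dt=1-\frac2e>0.26 .
$$
Given $n$, the variable $T$ is a sum of $\binom n2$ pairwise independent indicators of mean $1/k$. Hence
$$
\mathbb E\big[(2T/n^2-1/k)^2\mid n\big]\le\frac3{n^2k}.
$$
Discard the event $n<k/200$ and apply Markov's inequality. For large $C_1$ this gives $\Pr(|2T/n^2-1/k|\ge\lambda)\le0.01$.

So for large $k$, we have $|W-2-1/k|<\lambda$ with probability at least $1/4$. The probability in (14) is then at least $\frac12+\frac1{32}>0.53$.

**(b).** Put $\eta=\delta/3$ and $\lambda=36\eta^{-4}k^{-3/2}$, and assume $k\ge36\eta^{-4}$. A class is a vector $\mu\sim\mathcal N(0,I_D)$. With probability $\eta$ an input is *clean* and equals $\mu$. Otherwise it is *noisy* and equals $\sqrt\lambda\,\mu+\sqrt{1-\lambda}\,g$, with fresh standard Gaussian $g$. Each input carries a flag giving its type.

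Condition on a noisy query, and include the two class vectors in $Z$. Lemma 5 and (11) apply with $\rho^2=\lambda$. Hence $R(\psi)\le\eta+\frac12+C\sqrt{d\lambda}$, as required.

Let $\phi$ multiply clean inputs by $D^{-1/2}$ and noisy inputs by $k^{1/4}D^{-1/2}$. The coefficient of $\mu/\sqrt D$ in an embedded input is then either $1$ or
$$
\beta=k^{1/4}\sqrt\lambda=\frac6{\eta^2\sqrt k}\le1 .
$$
Let $s_1,s_2\in[0,1]$ be the average coefficients in the two support sets. The noise in prototype $i$ has limiting squared norm at most $\sqrt k/n_i$. The limiting gap is therefore at least
$$
2\beta s_1+s_2^2-s_1^2-\frac{\sqrt k}{n_1}\;\ge\;2\beta s_1-2|s_1-s_2|-\frac{\sqrt k}{n_1}.
$$

With probability at least $1-2\eta$, both shot numbers are at least $\eta k$. Given such shot numbers, $s_1$ and $s_2$ have a common mean of at least $\eta$, and variances at most $1/(4\eta k)$. Except with probability $\eta/2$, both lie within $1/(\eta\sqrt k)\le\eta/2$ of this mean. The limiting gap is then at least $(6-4-1)/(\eta\sqrt k)>0$. Thus $R(\phi)\ge1-3\eta$ for large $D$. $\square$

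### 4.3 Consequences

For a family of pairs (task distribution, embedding $\phi$), define the *required dimension* as the least $d$ such that every pair admits an embedding $\psi$ into $\mathbb R^d$ with $R(\psi)\ge R(\phi)-\varepsilon$. Theorems 4 and 6 determine its order.

**Corollary 7.** *Let $N=2$ and fix $\varepsilon\in(0,0.03)$. Fix $\delta>0$ sufficiently small in terms of $\varepsilon$. As $k\to\infty$, the required dimension is as follows.*

| Shots | Embeddings | Required dimension |
|---|---|---|
| Independent, uniform on $[k]$ | All | $\Theta(k^2)$ |
| Independent, uniform on $[k]$ | Error at most $\delta$ | $\Theta(k^{3/2})$ |
| Independent, uniform on $[k]$ | Gaussian embedded classes | $\Theta(k)$ |
| Shared, at most $k$ | All, or only Gaussian | $\infty$ |

In the first three rows a random projection attains the optimal order. Neither a data-dependent projection nor retraining can improve that order in the worst case.

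Combining Theorem 4(a) with (12) also gives a limit on embeddings of unrestricted dimension.

**Corollary 8.** *Consider two-way episodes of $\mathcal G(\lambda,D)$ with independent uniform shots in $[k]$. For each $\varepsilon>0$ there is $K$ such that, for all $k\ge K$ and all $\lambda$ and $D$, every embedding satisfies*
$$
R(\phi)\le\tfrac12+\varepsilon+K\lambda k^{3/2}.
$$

The construction in Theorem 6(a) reaches accuracy $0.53$ whenever $\lambda k^{3/2}\ge C_1$, provided $k$ and then $D$ are large. So for large $k$ and $D$, the best ProtoNet gains a constant advantage over chance at $k\asymp\lambda^{-2/3}$. By (13), the identity embedding needs $k$ of order $\lambda^{-1}$, so appending features that carry no class information helps. With equal shots and large $D$, one shot already gives almost perfect accuracy.

## 5 Related work

We discuss analyses of few-shot classifiers, unequal sample sizes, random projections, and the tools used in the proofs.

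**Theory of prototype classifiers.** The question comes from Cao et al. (2020), whose accuracy bound assumes Gaussian embedded classes with a common covariance. Hou and Sato (2022), Galanti et al. (2022) and Luthra et al. (2026) bound the error of a given embedding through its moments, without Gaussianity. Luo et al. (2023) show that discarding features can help when shots are few. Sun et al. (2021) compute optimal representations for linear few-shot regression. Our upper bounds need no moments, and our lower bounds range over all embeddings.

**Unequal shots.** Episodes with unequal class sizes are part of Meta-Dataset (Triantafillou et al., 2020). The sample-size bias in (13), and the high-dimensional limits used in Section 4, are familiar from Hall et al. (2005). Chan and Hall (2009) correct the bias by modifying the classifier, and Shi (2026) studies such corrections for few-shot probes. Our results concern the unmodified ProtoNet rule.

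**Random projections.** The step from a margin to a low dimension is standard (Johnson and Lindenstrauss, 1984; Arriaga and Vempala, 2006; Balcan et al., 2006). Kabán (2015) analyzes compressed Fisher discriminants in terms of the effective dimension of the data. These guarantees depend on a margin or on parameters of the distribution. Theorem 3 derives the margin from the sampling of the episode alone.

**Probabilistic tools.** Lemma 1 is a consequence of quadratic Littlewood–Offord theory (Costello et al., 2006; Razborov and Viola, 2013; Meka et al., 2016). Lemma 2 is a standard truncation argument based on Montgomery-Smith (1993). Lemma 5 combines the chaining method of Dudley (1978) with the hypercontractive inequality of Nelson (1973). The use of hypercontractivity to limit what a short message reveals about a correlated variable goes back to Ahlswede and Gács (1976). Hadar et al. (2019) prove related communication bounds for estimating correlations.

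## 6 Conclusion and future work

With independent uniform shots, a fixed number of ways and large $k$, the shot budget bounds the useful dimension of every ProtoNet. In the two-way case the sharp order is $k^2$ in general, $k^{3/2}$ at high accuracy, and $k$ for Gaussian embeddings. No such bound holds when the shots are equal across classes. The optimal dependence on the tolerance and on the number of ways remains open. So does the question of which dimension gradient-based training selects.

## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.
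- T. Cao, M. T. Law and S. Fidler. A theoretical analysis of the number of shots in few-shot learning. *ICLR*, 2020.
- Y.-B. Chan and P. Hall. Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 2009.
- K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 2005.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
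- M. Hou and I. Sato. A closer look at prototype classifier for few-shot image classification. *NeurIPS*, 2022.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. *ACML*, 2015.
- X. Luo et al. Less is more: On the feature redundancy of pretrained models when transferring to few-shot tasks. arXiv:2310.03843v1, 2023.
- A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 2016.
- S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.*, 1993.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
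- A. Razborov and E. Viola. Real advantage. *ACM Trans. Comput. Theory*, 2013.
- X. Shi. What does a fixed probe measure? Embedding scale and class counts in few-shot evaluation. arXiv:2612.44156, 2026.
- J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. *NIPS*, 2017.
- Y. Sun, A. Narang, H. I. Gulluk, S. Oymak and M. Fazel. Towards sample-efficient overparameterized meta-learning. *NeurIPS*, 2021.
- E. Triantafillou et al. Meta-Dataset: A dataset of datasets for learning to learn from few examples. *ICLR*, 2020.

## A Appendix

### A.1 Proof of Lemma 1

We use the following theorem of Razborov and Viola (2013), stated as Theorem 1.3 in Meka et al. (2016). Suppose a multilinear polynomial of degree $m$ in independent uniform signs has $r$ monomials of degree $m$, on disjoint sets of variables, with coefficients of magnitude at least one. Then it lies in any given open interval of length one with probability at most $Cr^{-1/(m2^{m+1})}$.

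After a change of variables, this has the following consequence for $m\in\{1,2\}$ and uniform bits. If the $r$ coefficients have magnitude at least $s$, the polynomial has magnitude less than $s$ with probability at most $Cr^{-1/16}$. This is trivial for $s=0$.

Write $q$ in multilinear form. Greedily choose $r$ disjoint pairs of variables, each time taking the pair whose coefficient has the largest magnitude among those still available. Let $J_2$ be their union, and let $s_2$ be the magnitude of the last coefficient chosen. Every pair disjoint from $J_2$ has a coefficient of magnitude at most $s_2$. Also, $|q(\xi)|\ge s_2$ except with probability $Cr^{-1/16}$.

Condition on the coordinates in $J_2$. In the remaining variables, $q=\ell+e$, where $\ell$ is affine and $|e|\le L^2s_2/2$. Let $J_1$ index the $r$ linear coefficients of $\ell$ with the largest magnitudes, and let $s_1$ be the smallest of these magnitudes. Then $|\ell(\xi)|\ge s_1$ except with probability $Cr^{-1/16}$.

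Outside the two exceptional events, $s_2\le|q(\xi)|$ and $s_1\le(1+L^2/2)|q(\xi)|\le L^2|q(\xi)|$. If $\xi'$ agrees with $\xi$ on $J_1\cup J_2$, then
$$
|q(\xi')|\le|q(\xi)|+Ls_1+L^2s_2\le3L^3|q(\xi)|\le L^4|q(\xi)|.\qquad\square
$$

### A.2 Proof of Lemma 2

Montgomery-Smith (1993) proved that there is an absolute constant $c_1$ such that the partial sums $S_j$ of independent, identically distributed vectors in a Banach space satisfy
$$
\Pr\Big(\max_{j\le h}\|S_j\|>c_1s\Big)\le c_1\Pr(\|S_h\|>s)\qquad(s>0).
$$

First let $t>0$, and rescale so that $ht=1$. Then $\Pr(\|S_h\|>1)\le\gamma$, so $\Pr(\max_j\|X_j\|>2c_1)\le c_1\gamma$. Put $\pi=\Pr(\|X\|>2c_1)$. For small $\gamma_0$ we have $1-e^{-h\pi}\le c_1\gamma\le\frac12$, and hence $\pi\le2c_1\gamma/h$.

Let $Y_j=X_j\mathbf 1\{\|X_j\|\le2c_1\}$, $T=\sum_jY_j$ and $v=\mathbb E\|T\|^2$. Then $\Pr(\|T\|>1)\le(1+c_1)\gamma$. The summands are independent and bounded, so expanding around $\mathbb ET$ gives $\mathbb E\|T\|^4\le C(v^2+v)$.

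If $v\ge2$, the Paley–Zygmund inequality bounds $\Pr(\|T\|>1)$ below by a positive absolute constant. This is impossible when $\gamma_0$ is small. Thus
$$
2>v=h\,\mathbb E\|Y_1\|^2+h(h-1)\|\mathbb EY_1\|^2,
$$
and so $\mathbb E\|Y_1\|\le\sqrt{2/h}=\sqrt{2h}\,t$.

The first claim follows from $\mathbb E\min(\|X\|,s)\le\mathbb E\|Y_1\|+s\pi$. The second follows by Markov's inequality. For $t=0$, letting $t\downarrow0$ gives the first claim. Dividing it by $s$ and letting $s\downarrow0$ gives the second. $\square$

### A.3 Proof of Lemma 5

We may assume that $\rho^2d$ is below a small absolute constant, since otherwise the claim is trivial. Nelson's inequality states that the Gaussian noise operator $\mathcal U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$ satisfies $\|\mathcal U_\rho f\|_2\le\|f\|_{1+\rho^2}$, with norms taken under the standard Gaussian measure.

Let $T=T(Z)$ take at most $M$ values, with probabilities $\pi_i>0$. The function $f_i(y)=\Pr(T=i\mid Y=y)/\pi_i$ has mean one and takes values in $[0,1/\pi_i]$. Hence $\|f_i\|_{1+\rho^2}\le\pi_i^{-\rho^2}$.

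Given $T=i$, the density of $X$ relative to the Gaussian measure is $\mathcal U_\rho f_i$. The $\chi^2$ divergence of the law of $(X,T)$ from that of $(X',T)$ is therefore
$$
\sum_i\pi_i\|\mathcal U_\rho f_i\|_2^2-1\le\sum_i\pi_i^{1-2\rho^2}-1\le M^{2\rho^2}-1 .
$$
By Cauchy–Schwarz, every bounded measurable $f$ satisfies
$$
|\mathbb Ef(X,T)-\mathbb Ef(X',T)|\le\big(M^{2\rho^2}-1\big)^{1/2}\big(\mathbb Ef(X',T)^2\big)^{1/2}. \tag{15}
$$

A class of sets of VC dimension $V$ has, under any probability measure, an $\epsilon$-net in $L^1$ of size at most $(C/\epsilon)^{CV}$ (Dudley, 1978; Haussler, 1995). The sets $\{x:\langle\psi(x),v\rangle>t\}$ have VC dimension at most $d+1$. For each $j\ge1$, choose a $4^{-j}$-net for them under the Gaussian measure, of size at most $e^{Cdj}$. Let $F_j(\cdot,Z)$ be the indicator of the first nearest net element to $F(\cdot,Z)$, and put $F_0=0$.

The difference $F_j-F_{j-1}$ depends on $Z$ through a statistic with at most $e^{Cdj}$ values. Its second moment under the law of $(X',Z)$ is at most $5\cdot4^{-j}$.

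Moreover, $F_j\to F$ in probability under that law. The same holds under the law of $(X,Z)$, which is absolutely continuous with respect to it because $\rho<1$. Summing (15) over $j$ gives
$$
|\mathbb EF(X,Z)-\mathbb EF(X',Z)|\le\sqrt5\sum_{j\ge1}2^{-j}\big(e^{C\rho^2dj}-1\big)^{1/2}\le C\rho\sqrt d .
$$
The last step uses $e^s-1\le se^s$ and the smallness of $\rho^2d$. $\square$
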